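# A Sequential Huber Approach to Exact Minimax Mean Estimation under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for user-level private mean estimation are compared through bounds that are loose by constant or logarithmic factors. Such bounds cannot tell how users should be weighted, or whether Huber loss is the right way to limit their influence. We determine the minimax risk itself. Suppose that user $i$ holds $m_i$ samples from an unknown distribution on a ball of radius $R$ in $\mathbb R^d$. Under user-level $\rho$-concentrated differential privacy, the minimax mean squared error is $(1+o(1))R^2/N_e$, with
$$N_e=\max_{C\ge0}\Big\{2\sum_i\mathbb E\,\phi_C(\sqrt{m_i}\|Z\|)-\frac{dC^2}{2\rho}\Big\},\qquad Z\sim\mathcal N(0,I/d),$$
where $\phi_C$ is the Huber loss. The main requirement is that no single user is nearly as informative as the whole private estimate. The dimension may be fixed or far larger than the sample size, and the lower bound covers all private estimators. The upper bound uses a sequential Huber score that is bounded and yet has no clipping bias, however skewed the distribution is. The same formula holds for heavy tails, up to a threshold that is sharp for balanced users. It also gives the exact risk of smooth, strongly convex learning.

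## 1 Introduction

In federated learning and recommendation systems, one person contributes many samples, and differential privacy (DP) has to protect all of them together. The basic task in this user-level model is mean estimation, since private learning algorithms repeatedly average gradients. Every estimator must decide how much each user counts, and how the influence of a user is limited.

Several answers have been proposed. Levy et al. [2] clip the user averages to a small interval. Cummings et al. [6] also truncate the weights. Zhao et al. [1] minimize a weighted Huber loss, and argue that this suits imbalanced users and heavy tails. These methods come with bounds on the order of the error, and their thresholds are taken large enough that almost no user is clipped. This leaves open what the best possible error is, and whether Huber loss has anything to do with it.

In this paper we find the best possible error, and it is expressed by Huber loss. The optimal weights are proportional to $m_i$, and the optimal connecting points are proportional to $1/m_i$. Both differ from the choices in [1]. When privacy has a first-order cost, a constant fraction of balanced users lies in the linear part of the loss.

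There are two difficulties. Firstly, at such small thresholds, a Huber score of the user average is biased for skewed distributions, and more users do not reduce this bias. We let each user read its samples one at a time and multiply each by a matrix determined by the earlier ones. This removes the bias exactly, and the matrices can be chosen to reproduce the Huber score. Secondly, the usual lower bounds treat sampling error and privacy noise separately, and lose constants in combining them. We subtract the Huber score from an arbitrary estimator and apply the privacy constraint only to the residual.

The contributions are as follows.

- We determine the minimax risk up to a factor $1+o(1)$, for balanced and imbalanced users, in low and high dimension (Theorems 2, 4 and 5).
- We construct an estimator that attains it. Each user sends at most one bounded message, and only noisy sums are released.
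- We show that heavy tails leave even the leading constant unchanged below an explicit threshold, which is sharp for balanced users (Theorems 3 and 5).
- We obtain the exact minimax excess risk of smooth, strongly convex learning under user-level DP (Theorem 7).

## 2 Related Work

**User-level DP.** Rates for balanced users were obtained in [2,3], and under higher moment conditions in [1,4,5]. Convex learning is studied in [2,5,7]. For imbalanced users, the closest work is [6]. It uses weights $\min\{m_i,C\sqrt{m_i}\}$ for Bernoulli data, and proves them optimal up to logarithmic factors among unbiased estimators. Our formula yields these weights in the limit $d\to\infty$. In fixed dimension, reweighting alone does not give our formula. The work [8] optimizes worst-case empirical error within a class of clipping rules. None of these works identifies the leading constant of the statistical minimax risk.

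**Sharp results in DP.** In fixed dimension with a fixed budget, privacy is asymptotically free [9]. Optimal constants for a bounded scalar mean under item-level pure DP appear in [10]. Gaussian noise is nearly optimal among unbiased mechanisms [11]. The recent works [12,13] give exact asymptotics for noisy sufficient statistics and for a class of clipped linear tests. Without privacy, the optimality of the clipped score under a bound on influence goes back to Huber [14] and Hampel [15].

**Techniques.** Our lower bound starts from the score identity behind the van Trees inequality [16] and the score attack [17]. The preliminary steps of our estimator follow iterative recentering [18] and noisy second moments [19]. Wald's identity, and the representation of a function of Brownian motion as a stochastic integral, are classical. Orthogonal steps of total length $\sqrt m$ are familiar from online learning [20]. We use these devices to build bounded and exactly unbiased user scores.

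## 3 Preliminaries

There are $n$ users. User $i$ holds $D_i=(X_{i1},\dots,X_{im_i})$, and all samples are i.i.d. with mean $\mu$. As in [1], the sizes $m_i\ge1$ are public. Write $N=\sum_i m_i\ge3$, and let $m_{\min}$ and $m_{\max}$ be the extreme sizes.

**Definition 1.** (User-level zCDP [21]) Two datasets are adjacent if one is obtained from the other by emptying the dataset of one user. An algorithm $\mathcal A$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\alpha\rho$ for all $\alpha\ge1$ and all adjacent $\mathcal D,\mathcal D'$.

The adjacency in [1] replaces a user's data instead. We treat it in Theorem 6. Throughout, put
$$k^2=d/(2\rho).$$
If each user sends a vector of norm at most $b$, and an empty user sends zero, then adding $\mathcal N(0,b^2I/(2\rho))$ to the sum is $\rho$-zCDP. We call the result a *noisy sum*. In $\mathbb R^d$, its noise has second moment $k^2b^2$.

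**Assumption 1.** For a fixed $p\in(2,\infty]$, we have $\|X\|_{L^p}\le R$.

The case $p=\infty$ is bounded support. Let $\mathcal M_p$ be the infimum, over $\rho$-zCDP estimators, of the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ under Assumption 1.

**Definition 2.** (Effective sample size) Let $\phi_C(r)=r^2/2$ for $r\le C$, and $\phi_C(r)=Cr-C^2/2$ otherwise. With $Z\sim\mathcal N(0,I/d)$ and $r_i=\sqrt{m_i}\|Z\|$, define
$$N_e=\max_{C\ge0}\Big\{2\sum_i\mathbb E\phi_C(r_i)-k^2C^2\Big\}.\tag{1}$$
Let $C_0$ be the maximizer, and put
$$V(C)=\sum_i\mathbb E(r_i\wedge C)^2,\qquad W(C)=\sum_i\mathbb E[r_i(r_i\wedge C)],\qquad m_*=\max\{m_{\min},N_e/k^2\}.$$
The quantities $\bar N_e,\bar C_0,\bar V,\bar W$ are defined in the same way, with $\|Z\|$ replaced by $1$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$, and $\mathrm{Clip}(x,C)=x\min(1,C/\|x\|)$. Limits are taken along an arbitrary sequence of problems $(d,\rho,m_1,\dots,m_n)$ with $\rho\le d$. The letter $c$ and the symbols $\lesssim,\asymp$ involve absolute constants. The symbols $O,o$ may also depend on parameters that are held fixed. In Section 4 and in the proofs, we scale to $R=1$.

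## 4 The Proposed Method

Suppose first that the user averages were $y_i\sim\mathcal N(\mu,I/(dm_i))$. The minimizer of $\sum_i m_i\phi_{C/m_i}(\|s-y_i\|)$ solves
$$\sum_i\mathrm{Clip}(m_i(y_i-s),C)=0.$$
A Newton step from an accurate starting point, using the noisy sum of these scores, has risk about $(V(C)+k^2C^2)/W(C)^2$. At $C=C_0$, this equals $1/N_e$.

For a general distribution, the clipped score need not have mean zero at $s=\mu$. We replace it by a *sequential score* $\sum_jH_j\xi_j$. Here $\xi_j$ is a transformed copy of $X_{ij}-s$, and the matrix $H_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Then
$$\mathbb E\sum_jH_j\xi_j=\Big(\sum_j\mathbb EH_j\Big)\mathbb E\xi_1,\tag{2}$$
which vanishes at $s=\mu$ for every distribution.

**The refinement step.** The inputs are a small constant $\gamma$, a rough mean $z$ with $\|z\|\le1$, and a rough second moment matrix $\hat\Sigma\succeq0$ with trace at most $1$. Each user computes $M_j=M_{j-1}+H_j\xi_j$ from $M_0=0$, by one of two rules.

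*1) High dimension, $d\ge\gamma^{-7}$.* Put
$$C=\max\{\bar C_0,\gamma\bar N_e^{1/2}/k\},\qquad \ell_i=\max\{\sqrt{m_i},C\},\qquad G=\big(I+\gamma^{-6}(\hat\Sigma+zz^\top)\big)^{-1/2}.$$
Let $\xi_j=G(X_{ij}-z)$, and
$$H_j=\begin{cases}I&\text{if }\|M_{j-1}\|\le\gamma\ell_i,\\0&\text{if }\|M_{j-1}\|>(1+3\gamma)\ell_i,\\ I-M_{j-1}M_{j-1}^\top/\|M_{j-1}\|^2&\text{otherwise.}\end{cases}$$
User $i$ sends $(C/\ell_i)M_{m_i}$. With $Y$ the noisy sum, set $\tilde\mu=z+G^{-1}Y/\bar W(C)$.

*2) Low dimension, $d<\gamma^{-7}$.* Put
$$C=\max\{C_0,\gamma N_e^{1/2}/k\},\qquad\Gamma=\hat\Sigma+\gamma I/d,\qquad G=(d\Gamma)^{-1/2},\qquad h=(1-\gamma)/m_i.$$
With fresh uniform signs $\epsilon_j\in\{\pm1\}$ and $\epsilon_j'\in\{\pm1\}^d$, let
$$\xi_j=\sqrt h\,G\big(X_{ij}-z+\epsilon_jz+\sqrt{\gamma/d}\,\epsilon_j'\big),\qquad S_j=\xi_1+\dots+\xi_j.$$
Define the smoothed Huber score
$$u(t,x)=\mathbb E\,\mathrm{Clip}\big(\sqrt{m_i}(x+\sqrt{1-t}\,Z),C\big).$$
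Let $H_j=\nabla_xu((j-1)h,S_{j-1})$, except that $H_j=0$ if $\|M_{j-1}\|>(1+\gamma)C$. User $i$ sends $M_{m_i}$. Set $\tilde\mu=z+G^{-1}Y/(\sqrt{1-\gamma}\,W(C))$.

In both rules, the noise is calibrated to the deterministic bound on the messages given in Appendix D.

**The full estimator.** Fix $\eta\in(0,1/6)$. Put $K=\eta^{-4/(p-2)}$, so that $K=1$ for $p=\infty$, and put $\gamma=\eta^2/K$. Write $X^c=\mathrm{Clip}(X,K)$. Split the users by Lemma 3(d) into four groups, with fractions $\eta,\eta,\eta,1-3\eta$. Within a group, the quantities of Definition 2 refer to that group.

1. Group 1 applies the coarse estimator of Lemma 1 to $X^c/K$. Multiplying by $K$ and projecting onto the unit ball gives $z$.
2. Group 2 releases the noisy sum of $X_{i1}^c(X_{i1}^c)^\top$. Divide by the group size and symmetrize. Let $\hat\Sigma$ be a nearest positive semidefinite matrix of trace at most $1$, in operator norm.
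3. If $p<\infty$, group 3 applies Lemma 1 to $\mathrm{Clip}((X-X^c)/\eta^2,\sqrt{m_*})$. Multiplying by $\eta^2$ gives $\hat\nu$. If $p=\infty$, put $\hat\nu=0$.
4. Group 4 runs the refinement step on the samples $X^c$.

With $\varrho=(m_{\max}N_e)^{-1/4}$, computed for the whole population, the output is
$$\hat\mu=z+\mathrm{Clip}(\tilde\mu-z,\varrho)+\hat\nu.\tag{3}$$

**Theorem 1.** *The estimator (3) is $\rho$-zCDP, and also $\sqrt{2\rho}$-Gaussian DP in the sense of [22].*

Indeed, each user enters at most one noisy sum. Given the earlier releases and the auxiliary signs, that sum is a Gaussian mechanism with the stated guarantee. The conditional laws of all other releases do not involve this user.

## 5 Analysis: Balanced Users

We first state the results for $m_i=m$. They follow from the general results of Section 6, as shown in Appendix A. In this case
$$N_e=nm\,e_d(s),\qquad s=\frac{d}{2\rho n},\qquad e_d(s)=\max_{T\ge0}\big\{2\mathbb E\phi_T(\|Z\|)-sT^2\big\}.$$
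Thus $e_d(s)$ is the fraction of the sample size that survives the privacy constraint. In this section, assume that $n/(\ln^4N+k\ln^2N)\to\infty$.

### 5.1 Bounded Support

**Theorem 2.** *If $dm\to\infty$, then $\mathcal M_\infty=(1+o(1))R^2/(nm\,e_d(s))$. In particular, if $d\to\infty$, then for arbitrary $m\ge1$,*
$$\mathcal M_\infty=(1+o(1))\Big(\frac{R^2}{mn}+\frac{dR^2}{2\rho mn^2}\Big).\tag{4}$$

In fixed dimension the risk can exceed (4). As $s\to\infty$, the ratio tends to $(\mathbb E\|Z\|)^{-2}$, which is $\pi/2$ for $d=1$.

**Remark 1.** For $\epsilon\le1$, taking $\rho\asymp\epsilon^2/\ln(1/\delta)$ gives $(\epsilon,\delta)$-DP [21]. Compared with Theorem 2 of [1], the factor $\ln(mnd)$ in the privacy term disappears. The required number of users grows as $\sqrt d$ rather than $d$, up to logarithms.

### 5.2 Unbounded Support

**Theorem 3.** *Let $p<\infty$ and $\Theta=(k/N)^{2-2/p}N_e$. If $\Theta\to0$, then $\mathcal M_p=(1+o(1))R^2/N_e$. If $\Theta\to\infty$, then $N_e\mathcal M_p/R^2\to\infty$.*

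The quantity $(k/N)^{2-2/p}$ is the known cost of hiding rare large samples. As soon as it is of lower order, heavy tails do not affect even the leading constant.

## 6 Analysis: Imbalanced Users

We now allow the sizes $m_i$ to differ.

**Assumption 2.** (a) $m_{\max}\ln^4N=o(N_e)$. (b) $d\,m_*\to\infty$.

Part (a) says that the largest user alone is less accurate than the private estimate. Part (b) holds as soon as one of $d$, $m_{\min}$ and $\rho N_e$ tends to infinity.

Neither part can simply be dropped. If $n=o(k)$, the risk stays bounded away from zero however large the users are (Appendix A). If $d=m=1$ and $\rho=1/(2n)$, the Gaussian mechanism has risk at most $2R^2/n$, whereas $e_1(1)<1/2$.

**Theorem 4.** *Under Assumption 2, $\mathcal M_\infty\ge(1-o(1))R^2/N_e$. This remains true if privacy is required only in Kullback–Leibler divergence, and if $\mu$ is restricted to any fixed ball around the origin.*

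The proof is in Appendix B. An accurate estimator must be correlated with the user sums. Correlation with their clipped parts costs sampling variance. Correlation with the excess over the threshold costs privacy noise. The proof shows that the two costs add.

The upper bound rests on two lemmas, proved in Appendices C and D.

**Lemma 1.** (Coarse estimation) *Suppose that the samples satisfy $\mathbb E\|X\|^2\le1$ and $\|X\|\le\sqrt{m_*}$. If $m_{\max}\ln^4N/N_e$ is below an absolute constant, there is an estimator $z$, using each user in at most one noisy sum, with $\|z-\mu\|_{L^4}\lesssim N_e^{-1/2}$.*

**Lemma 2.** (Refinement) *Fix $K\ge1$ and $\gamma\in(0,1/4)$. Suppose that $\|X\|\le K$ and $\mathbb E\|X\|^2\le1$. Let the inputs $z,\hat\Sigma$ be nonrandom, with*
$$m_{\max}\|z-\mu\|^2\to0,\qquad\|\hat\Sigma-\mathbb EXX^\top\|\to0.$$
*Assume that $m_*\to\infty$, or that $K=1$ and $dm_*\to\infty$. Then eventually*
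$$\|\tilde\mu-\mu\|_{L^2}\le(1+c\gamma)N_e^{-1/2}+c\gamma\|z-\mu\|.$$

**Theorem 5.** *Let Assumption 2 hold. If $p<\infty$, assume also that $N_e=o(m_*^{p-1})$. Then, uniformly under Assumption 1, the estimator (3) has risk at most $(1+c\eta+o(1))R^2/N_e$. Consequently*
$$\mathcal M_p=(1+o(1))\frac{R^2}{N_e}.\tag{5}$$

The proof is in Appendix E. By Theorems 1 and 4, the minimax risk under $\sqrt{2\rho}$-Gaussian DP is also given by (5).

**Remark 2.** Suppose that $d\to\infty$ and $n=o(k^2)$, so that privacy noise dominates. Since $2Cr-C^2\le2\phi_C(r)\le2Cr$, formula (5) becomes
$$\mathcal M_p=(1+o(1))\frac{dR^2}{2\rho\,(\sum_i\sqrt{m_i})^2}.\tag{6}$$
The exact price of imbalance is then $nN/(\sum_i\sqrt{m_i})^2$.

The next result covers the adjacency of [1]. We write $N_e(\rho)$ to show the dependence on the budget.

**Theorem 6.** *Suppose that adjacent datasets differ by replacing one user's samples. Under the conditions of Theorem 5, the minimax risk lies between $(1-o(1))R^2/N_e(\rho)$ and $(1+o(1))R^2/N_e(\rho/4)$. If $\rho\to0$, it equals the latter.*

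Finally, we turn to learning. Fix $0<\lambda\le\Lambda$ and $D,R>0$. Consider a known loss $f(\theta,x)$ whose gradient in $\theta\in\mathbb R^d$ is $\Lambda$-Lipschitz. Suppose that $F(\theta)=\mathbb Ef(\theta,X)$ is $\lambda$-strongly convex, and that its minimizer satisfies $\|\theta^*\|\le D$ and $\|\nabla f(\theta^*,X)\|\le R$ almost surely.

**Theorem 7.** *Let Assumption 2 hold with $\ln^6N$ in place of $\ln^4N$. Over this class of losses and distributions, the minimax value of $\mathbb EF(\hat\theta)-F(\theta^*)$ under Definition 1 is $(1+o(1))R^2/(2\lambda N_e)$.*

The proofs are in Appendices F and G.

## 7 Numerical Examples

The following numbers evaluate the formula. They are not simulations.

### 7.1 Balanced Users

For $d=1$, the optimal threshold solves $\mathbb E(|Z|-T)_+=sT$, and $e_1(s)=\mathrm P(|Z|\le T)$. The efficiency thus equals the fraction of users in the quadratic part of the loss.

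| $s=d/(2\rho n)$ | 0.0085 | 0.167 | 0.791 | 7.02 |
|---|---|---|---|---|
| Optimal $T$ for $d=1$ | 2 | 1 | 0.5 | 0.1 |
| Efficiency for $d=1$ | 0.954 | 0.683 | 0.383 | 0.080 |
| Efficiency as $d\to\infty$ | 0.992 | 0.857 | 0.558 | 0.125 |

### 7.2 Imbalanced Users

The experiments in [1] use sizes approximately proportional to $i^{a-1}$. In the regime of (6), the price of this imbalance is $(a+1)^2/(4a)$. For linearly growing sizes it is only $9/8$.

Capping the weights can lose an unbounded factor. Take $\rho=1$, $n=\lceil d^{0.9}\rceil$ and $m_i=\lceil n^2/\max(i,d^{0.6})^2\rceil$. Then $\sum_i\sqrt{m_i}\asymp n\ln d$, while $\sum_i(m_i\wedge t)\lesssim n\sqrt t$ for every cap $t$. Weights $m_i\wedge t$, with noise calibrated to $R\sqrt t$, therefore have risk at least of order $\ln^2d$ times (6).

## 8 Conclusion

We have determined the minimax risk of mean estimation under user-level concentrated DP. A single effective sample size, defined through Huber loss, accounts for the dimension, the budget and the imbalance. Sequential scores attain it with no symmetry assumption, and the same quantity governs strongly convex learning.

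**Limitations:** (1) The results are asymptotic, and the constants in the preliminary steps are not tuned for practice. (2) We do not determine the constant under $(\epsilon,\delta)$-DP, under replacement with fixed $\rho$, or when the heavy-tail term contributes at first order. (3) The sizes $m_i$ are public, and poisoning is not analyzed.

## A Proof of Theorems 2 and 3

For balanced users, $\bar N_e=n^2m/(n+k^2)$. By Lemma 3(c), $N_e\asymp\bar N_e$, and $N_e/\bar N_e\to1$ if $d\to\infty$. The condition on $n$ therefore gives Assumption 2(a), and Theorem 2 follows from Theorem 5.

Moreover, $m_*\asymp m(1+n/k^2)$. Hence $N_em_*\asymp(N/k)^2$ and $\Theta\asymp(N_e/m_*^{p-1})^{1/p}$. If $\Theta\to0$, then $m_*\to\infty$ and Theorem 5 applies.

For the converse we use the rare-outlier construction of [23]; see also [5]. Take a $1/3$-separated subset of the unit ball that contains $0$ and at least $2^d$ other points. For each of its points $v$, let $X=q^{-1/p}v$ with probability $q=c_0k/N$, and $X=0$ otherwise.

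Changing $j$ users takes $2j$ adjacent steps, so it costs at most $4j^2\rho$ in Kullback–Leibler divergence, by group privacy [21]. By convexity, the divergence between the output laws under $v$ and under $0$ is at most
$$4\rho(Nq+N^2q^2)\le6c_0d.$$
Fano's inequality [24, Theorem 2.5] states that the testing error among $M+1\ge3$ hypotheses is bounded below by a positive constant if their divergences from one of them are at most $(\ln M)/10$. For small $c_0$, this gives $\mathcal M_p\gtrsim q^{2-2/p}$, that is, $N_e\mathcal M_p\gtrsim\Theta$.

With $q=1$, the divergence is at most $4\rho n^2$. This proves the claim about $n=o(k)$ in Section 6. ∎

## B Proof of Theorem 4

Passing to a subsequence, assume that $d$ is fixed or $d\to\infty$. In the second case, replace $\|Z\|$ by $1$ throughout and drop the bars. By Lemma 3(c), this changes $N_e$ by a factor $1+o(1)$.

**Step 1: the hard distributions.** Fix $L>0$ and put $\tau=L/\sqrt{dN_e}$. For $\mu\in[-\tau,\tau]^d$, let $X$ have independent coordinates in $\{\pm d^{-1/2}\}$ and mean $\mu$. Project the estimator onto this cube. Then $e=\hat\mu-\mu$ satisfies $\|e\|\le2LN_e^{-1/2}$ on every input.

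Put $s_i=\sum_j(X_{ij}-\mu)$. Differentiating the likelihood gives
$$d\sum_i\mathbb E_\mu[e_ls_{il}]=(1-d\mu_l^2)\big(1+\partial_{\mu_l}\mathbb E_\mu e_l\big).$$
Draw the $\mu_l$ independently with density $\tau^{-1}\cos^2(\pi x/(2\tau))$, whose Fisher information is $\pi^2/\tau^2$. Write $x^2=N_e\mathbb E\|e\|^2$ under this prior. Sum over $l$, integrate by parts, and use Cauchy–Schwarz. This gives
$$\sum_i\mathbb E\langle e,s_i\rangle\ge1-\pi x/L-O(1/N_e).\tag{7}$$
We will show that, uniformly over the cube,
$$2\sum_i\mathbb E_\mu\langle e,s_i\rangle\le N_e\mathbb E_\mu\|e\|^2+1+o(1).\tag{8}$$
Together these give $x^2+2\pi x/L\ge1-o(1)$, and letting $L\to\infty$ proves the theorem. From now on $\mu$ is fixed.

**Step 2: decomposing the user sums.** We write
$$s_i=a_i+\beta_iu_i+\delta_i,\qquad a_i=(r_i\wedge C_0)u_i,\qquad\beta_i=(r_i-C_0)_+,$$
independently over users, in such a way that
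$$\mathbb E[e^{\langle v,u_i\rangle}\mid r_i]\le e^{\|v\|^2/(2d)}\quad\text{for all }v.\tag{9}$$
In particular, $\mathbb E[u_i\mid r_i]=0$ and $\mathbb E[\|u_i\|^2\mid r_i]\le1$.

If $d\to\infty$, take $r_i=\sqrt{m_i}$, $u_i=s_i/r_i$ and $\delta_i=0$. Then (9) is Hoeffding's lemma.

If $d$ is fixed, Lemma 3(e) gives $\max\{m_{\min},C_0\}\to\infty$. For users with $m_i\ge C_0$, the central limit theorem in quadratic Wasserstein distance couples $s_i$ with a vector $r_iu_i\sim\mathcal N(0,m_iI/d)$ so that
$$\mathbb E\|\delta_i\|^2\le\varepsilon^2m_i,\qquad\varepsilon\to0.$$
Here $u_i$ is uniform on the sphere and independent of $r_i$, so (9) holds. For users with $m_i<C_0$, set instead $a_i=s_i$, $\beta_i=0$ and $\delta_i=0$. These users satisfy $\|a_i\|\le2C_0$ and $\mathbb E\|a_i\|^2\le m_i=(1+o(1))\mathbb E(r_i\wedge C_0)^2$.

In both cases, $A=\sum_ia_i$ and $\beta=\sum_i\beta_i$ satisfy
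$$\mathbb E\|A\|^2\le(1+o(1))V(C_0),\qquad\mathbb E\beta\le k^2C_0,$$
by Lemma 3(a). Also $\|A\|_{L^4}=O(N_e^{1/2})$. This follows from (9) if $d\to\infty$, and from Lemma 4 if $d$ is fixed.

**Step 3: privacy of the residual.** Let
$$F=N_ee-A,\qquad F_i=F+a_i,\qquad B=\max\{k^2C_0,(m_{\max}N_e)^{1/4}\}.$$
The vector $F_i$ is a function of the output and of the other users' variables. Given $r_i$, compare the true joint law with the law in which the estimator is run with user $i$ emptied. The divergence between them is at most $\rho$.

Under the second law, $F_i$ is independent of $u_i$. By (9), the exponential of $t\langle F_i,u_i\rangle-t^2\|F_i\|^2/(2d)$ then has expectation at most $1$. The Donsker–Varadhan inequality with $t=d/B$ gives
$$2\mathbb E[\langle F_i,u_i\rangle\mid r_i]\le\frac B{k^2}+\frac{\mathbb E[\|F_i\|^2\mid r_i]}B.\tag{10}$$
Multiply by $\beta_i$, take expectations, and sum. Since $\mathbb E\langle a_j,\beta_iu_i\rangle=0$ for $j\ne i$,
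$$2N_e\sum_i\mathbb E\langle e,\beta_iu_i\rangle\le\frac{B^2}{k^2}+\frac1B\mathbb E\sum_i\beta_i\|F_i\|^2.\tag{11}$$
The first term is at most $k^2C_0^2+o(N_e)$. We claim that the second is at most $\mathbb E\|F\|^2+o(N_e)$. Note that $\|F\|_{L^4}=O(N_e^{1/2})$.

If $d\to\infty$, the $\beta_i$ are constants with sum at most $B$, and $\|F_i\|_{L^2}\le\|F\|_{L^2}+\sqrt{m_{\max}}$. The claim follows.

If $d$ is fixed, $r_i$ has a log-concave density, so $\mathbb E(r_i-y)_+\le\mathbb Er_i\cdot\mathrm P(r_i>y)$ for $y\ge0$. Integrating over $y>C_0$ gives $\mathbb E\beta_i^2\le2\sqrt{m_i}\,\mathbb E\beta_i$. Hence $\mathrm{Var}(\beta/B)\le2\sqrt{m_{\max}}/B\to0$. The second term in (11) is at most $\mathbb E[(\beta/B)(\|F\|+C_0)^2]$. The claim follows from Cauchy–Schwarz, because $\mathbb E\beta\le B$ and $C_0^2=o(N_e)$ by Lemma 3(e).

Now add to (11) the identity
$$2N_e\mathbb E\langle e,A\rangle=N_e^2\mathbb E\|e\|^2+\mathbb E\|A\|^2-\mathbb E\|F\|^2.$$
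The terms $\mathbb E\|F\|^2$ cancel, and $V(C_0)+k^2C_0^2=N_e$. This proves (8) with $s_i-\delta_i$ in place of $s_i$.

**Step 4: the coupling error.** Let $d$ be fixed, and put $C_1=N_e^{1/2}/k$. Using $C_1$ in the barred version of (1), together with Lemma 3(c), gives
$$\sum_{m_i\le C_1^2}m_i\lesssim N_e,\qquad\sum_{m_i>C_1^2}\sqrt{m_i}\lesssim kN_e^{1/2}.\tag{12}$$
The $\delta_i$ are independent and centered. By Cauchy–Schwarz, the users in the first sum contribute $O(\varepsilon)$ to $\sum_i\mathbb E\langle e,\delta_i\rangle$.

For any other user, $\mathbb E\langle e,\delta_i\rangle$ would vanish if that user were emptied. Pinsker's inequality therefore gives
$$|\mathbb E\langle e,\delta_i\rangle|\le\sqrt{2\rho}\cdot2LN_e^{-1/2}\varepsilon\sqrt{m_i}.$$
Since $k\sqrt{2\rho}=\sqrt d$, these terms also sum to $O(\varepsilon)$. This proves (8). ∎

## C Proof of Lemma 1

Let $C=\bar N_e^{1/2}/k$ and $w_i=\min\{1,C/\sqrt{m_i}\}$, and write $W=\sum_iw_im_i=\bar W(C)$. By Lemma 3,
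$$W\ge\bar N_e\ge N_e,\qquad\sum_iw_i^2m_i\le W,\qquad k^2C^2\le W,\qquad w_i\sqrt{m_*}\le C.$$
Put $T=\lceil\log_2N\rceil$. For $0\le t\le T$, put
$$q_t=\frac1{2T}+2^{t-T-1},\qquad\sigma_t=\max\{2^{-t},m_{\max}^{-1/2}\},\qquad b_t=\sigma_t\sqrt{m_{\max}}\ge1.$$
Cut the list of users into consecutive groups $t=0,\dots,T-1$, as in the proof of Lemma 3(d). We can arrange that the sum $W_t$ of $w_im_i$ over group $t$ is at least $q_tW-m_{\max}\ge q_tW/2$.

Start from $z_0=0$. In round $t$, each user of group $t$ adds up the vectors $w_i(X_{ij}-z_t)$, and stops once the norm of the sum exceeds $40b_tC$. The message has norm at most $42b_tC$. With $Y_t$ the noisy sum, let $z_{t+1}$ be the projection of $z_t+Y_t/W_t$ onto the unit ball. The output is $z_T$.

Condition on a value of $z_t$ with $\|z_t-\mu\|\le\sigma_t$. By Doob's inequality, the largest partial sum of user $i$ has $L^2$ norm at most
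$$w_i(2\sqrt{m_i}+m_i\sigma_t)\le3b_tw_i\sqrt{m_i}\le3b_tC.$$
So the user stops early with probability below $0.01$. By (2),
$$z_t+Y_t/W_t-\mu=\vartheta(z_t-\mu)+\zeta_t,\qquad0\le\vartheta\le0.01,$$
where $\zeta_t$ is centered. Lemma 4, the Gaussian tail bound and $k^2\ge1/2$ give, for $x\ge1$,
$$\mathrm P\Big(\|\zeta_t\|>\frac{c\,x\,b_t}{q_tN_e^{1/2}}\Big)\le3e^{-x}.\tag{13}$$
At $x=3\ln N$, the threshold in (13) is at most $\sigma_t/4$, by the hypothesis on $m_{\max}$. Thus $\|z_{t+1}-\mu\|\le\sigma_{t+1}$, except with probability $3N^{-3}$.

Let $E_t$ be the event that $\|z_v-\mu\|\le\sigma_v$ for all $v\le t$, and let $\epsilon_t=\|(z_t-\mu)\mathbf 1_{E_t}\|_{L^4}$. Since $b_t\le2^{T-t}$ and $q_t\ge2^{t-T-1}$, (13) yields
$$\epsilon_{t+1}\le0.01\,\epsilon_t+c\,4^{T-t}N_e^{-1/2}.$$
Hence $\epsilon_T\lesssim N_e^{-1/2}$. The complement of $E_T$ adds at most $48TN^{-3}\lesssim N_e^{-2}$ to the fourth moment. ∎

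## D Proof of Lemma 2

Write $\Delta=\mu-z$ and $\Sigma=\mathbb EXX^\top$. We drop the user index when it is clear. All $o(1)$ terms are uniform over users.

**Case 1: high dimension.** Let $Q=\hat\Sigma+zz^\top$, so that $\operatorname{tr}Q\le2$ and $GQG\preceq\gamma^6I$. Then, eventually,
$$\|G\|\le1,\quad\|G^{-1}\|\le2\gamma^{-3},\quad\|Gz\|\le\gamma^3,\quad\|G\Sigma G\|\le2\gamma^6,\quad\operatorname{tr}G^{-2}\le(1+2\gamma)d.$$

*Bound on the messages.* After the last step with $H_j=I$, every increment is orthogonal to the current sum. Therefore
$$\|M_j\|\le\gamma\ell+\Big(\sum_{l\le j}\|\xi_l\|^2\Big)^{1/2}.$$
If $K=1$, this is at most $(1+2\gamma)\ell$. The user never stops, and the message has norm at most $(1+2\gamma)C$.

If $K>1$, then $\ell^2\ge\gamma^2m_*\to\infty$. The message has norm at most $(1+3\gamma+(K+1)/\min_i\ell_i)C$, which is eventually below $(1+4\gamma)C$. Stopping requires $\sum_l\|\xi_l\|^2>(1+2\gamma)^2\ell^2$. This sum has mean at most $(1+\gamma)^2m$ and variance at most $(K+1)^4m$. By Chebyshev's inequality, the user stops with probability $o(1)$.

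*Bias.* Let $P_j$ be the projector onto $M_{j-1}$ when the third case of the rule is used, and let $P_j=0$ otherwise. Split $M_j$ into a martingale and a drift. For a unit vector $v$, this gives
$$\|\langle v,M_j\rangle\|_{L^2}\le\sqrt{2\gamma^6m}+m\|\Delta\|\le2\gamma^3\sqrt m.$$
Since $P_j\preceq M_{j-1}M_{j-1}^\top/(\gamma\ell)^2$, we get $\|\mathbb EP_j\|\le4\gamma^4$. Hence $\|I-\mathbb EH_j\|\le5\gamma^4$ eventually. Also $\bar W(C)=\sum_i(C/\ell_i)m_i$. By (2),
$$\|\mathbb E\tilde\mu-\mu\|\le2\gamma^{-3}\cdot5\gamma^4\|\Delta\|=10\gamma\|\Delta\|.$$

*Variance.* We have
$$\mathbb E\|G^{-1}P_jG(X_j-\mu)\|^2\le2\gamma^6\,\mathbb E\operatorname{tr}(G^{-2}P_j)\le2\gamma^6+2\operatorname{tr}(Q)\|\mathbb EP_j\|\le18\gamma^4.$$
So each martingale increment $G^{-1}H_jG(X_j-\mu)$ has $L^2$ norm at most $1+5\gamma^2$. The drift of $G^{-1}M_m$ is $o(\sqrt m)$. Therefore $\|G^{-1}M_m\|_{L^2}\le(1+5\gamma^2+o(1))\sqrt m$.

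Summing over the independent users and adding the noise, the total variance of $\tilde\mu$ is at most
$$(1+c\gamma)\frac{\bar V(C)+k^2C^2}{\bar W(C)^2}.$$
Lemma 3(b,c) completes this case.

**Case 2: low dimension.** We may take $d$ fixed, so that $m_*\to\infty$. Both $G$ and $G^{-1}$ are bounded. The auxiliary signs were chosen so that
$$\|\xi_j\|=O(m^{-1/2}),\qquad m\|\mathbb E\xi_j\|\to0,\qquad\mathbb E\xi_j\xi_j^\top=h(I/d+o(1)).\tag{14}$$
Let $a=\sqrt m\wedge C$ and $\psi(x)=\mathrm{Clip}(\sqrt m\,x,C)$. The function $\psi/a$ is $1$-Lipschitz if $\sqrt m\le C$, and is bounded by $1$ otherwise. Hence, for $t\le1-\gamma$, every derivative of $u/a$ of positive order is bounded uniformly in $m$ and $C$.

*Bound on the messages.* One step has norm $O(a/\sqrt m)=O(C/\max\{\sqrt m,C\})$. This is $o(C)$, because $\max\{m,C^2\}\ge\gamma^2m_*$. The stopping level plus the largest possible step is thus eventually at most $(1+2\gamma)C$.

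*Replication of the Huber score.* Let $V_i$ and $W_i$ be the terms of user $i$ in $V(C)$ and $W(C)$. Then $V_i\gtrsim a^2$ and $W_i\gtrsim a\sqrt m$. Gaussian integration by parts gives $\nabla u(0,0)=(W_i/\sqrt m)I$. We claim that
$$\max_j\|\mathbb EH_j-\nabla u(0,0)\|=o(a),\qquad\|G^{-1}M_m\|_{L^2}\le\|G^{-1}\psi(Z)\|_{L^2}+o(a).\tag{15}$$
It suffices to prove this along any sequence of users for which $m$ is fixed or $m\to\infty$.

If $m$ is fixed, then $C\to\infty$. The $S_j$ are bounded, and $\nabla u/a\to I$ uniformly on bounded sets. Eventually the user never stops, and $M_m/a=S_m+o(1)$. Now (15) follows from (14).

Suppose that $m\to\infty$. Both $f=u/a$ and $f=\nabla u/a$ solve the backward heat equation $\partial_tf+\frac1{2d}\sum_l\partial_l^2f=0$. By Taylor's formula, with derivatives taken at $((j-1)h,S_{j-1})$,
$$f(jh,S_j)-f((j-1)h,S_{j-1})=\nabla f\,\xi_j+\tfrac12\big\langle\nabla^2f,\ \xi_j\xi_j^\top-hI/d\big\rangle+O(m^{-3/2}).$$
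The middle term is $O(1/m)$ and has conditional mean $o(1/m)$. Doob's inequality gives
$$\max_j\Big\|f(jh,S_j)-f(0,0)-\sum_{l\le j}\nabla f\,\xi_l\Big\|\to0\quad\text{in }L^2.\tag{16}$$
Take $f=u/a$. Since $u(0,0)=0$ and $\|u\|\le C$, stopping requires the maximum in (16) to exceed $\gamma$. So stopping has probability $o(1)$.

Next take $f=\nabla u/a$, and take expectations in (16). The sum has mean $o(1)$ by (14). Since $\nabla u/a$ is bounded and stopping is rare, this proves the first part of (15).

The terms omitted after stopping consist of a martingale with second moment $o(a^2)$ and a drift of size $o(a)$. Thus $M_m=u(1-\gamma,S_m)+o(a)$ in $L^2$. By (14), $S_m$ converges to $\sqrt{1-\gamma}\,Z$ in quadratic Wasserstein distance, and $u/a$ is uniformly Lipschitz. Jensen's inequality in the definition of $u$ now gives the second part of (15).

*Bias and variance.* By (2) and (15), the message of user $i$ has mean $\sqrt{1-\gamma}\,W_i(I+o(1))G\Delta$. So the bias of $\tilde\mu$ is $o(\|\Delta\|)$.

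By spherical symmetry, $\mathbb E\|G^{-1}\psi(Z)\|^2=V_i\operatorname{tr}\Gamma$. The noise, multiplied by $G^{-1}$, has second moment at most $(1+2\gamma)^2k^2C^2\operatorname{tr}\Gamma$. Since $\operatorname{tr}\Gamma\le1+\gamma$, the total variance is at most $(1+c\gamma)(V(C)+k^2C^2)/W(C)^2$. Lemma 3(b) completes the proof. ∎

## E Proof of Theorem 5

Let $\omega=m_{\max}/N_e\to0$ and $\mu^c=\mathbb EX^c$. By Lemma 3(d), a group with fraction $q$ has effective size at least $(1-o(1))q^2N_e$. Its value of $m_*$ is at least $(1-o(1))q^2m_*$. So every group satisfies the assumptions of the theorem.

**The tail.** Let $p<\infty$. We have $\mathbb E\|X-X^c\|^2\le K^{2-p}=\eta^4$, so Lemma 1 applies in group 3. Clipping $X-X^c$ at a level $b$ changes its mean by at most $b^{1-p}$. Here this is $O(m_*^{(1-p)/2})=o(N_e^{-1/2})$. Therefore
$$\|\hat\nu-(\mu-\mu^c)\|_{L^2}\le(c\eta+o(1))N_e^{-1/2}.$$

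**The rough estimates.** Lemma 1 gives $\|z-\mu^c\|_{L^4}\lesssim K\eta^{-1}N_e^{-1/2}$.

Let $n_2$ be the size of group 2, and let $\Sigma=\mathbb EX^c(X^c)^\top$. Bound the sampling error in Frobenius norm. For the noise, use that a $d\times d$ standard Gaussian matrix has expected squared operator norm at most $cd$. The final projection at most doubles the error. By Lemma 3(a),
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim K^4(1/n_2+k^2/n_2^2)=O(\omega).$$
Let $E$ be the event that $\|z-\mu^c\|\le\varrho$ and $\|\hat\Sigma-\Sigma\|\le\omega^{1/8}$. Markov's inequality gives $\mathrm P(E^c)=O(\omega^{3/4})$.

**The refinement.** On $E^c$, the error of $z+\mathrm{Clip}(\tilde\mu-z,\varrho)$ for $\mu^c$ is at most $\|z-\mu^c\|+\varrho$. Since $N_e\varrho^2=\omega^{-1/2}$, this event contributes $O(\omega^{1/4}/N_e)$ to the squared error.

On $E$, clipping is a projection onto a ball that contains $\mu^c$, so it does not increase the error. Also $m_{\max}\varrho^2\to0$. Lemma 2 holds along every admissible sequence, and therefore uniformly on $E$. Group 4 is independent of $(z,\hat\Sigma)$, so the $L^2$ error on $E$ is at most
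$$\Big(\frac{1+c\gamma}{1-3\eta}+\frac{c\gamma K}{\eta}+o(1)\Big)N_e^{-1/2}.$$
Since $\gamma=\eta^2/K$, the risk bound follows. Letting $\eta\to0$, and using $\mathcal M_p\ge\mathcal M_\infty$ with Theorem 4, gives (5). ∎

## F Proof of Theorem 6

Replacing a user changes a sum by at most twice the message bound. So (3), run with budget $\rho/4$, gives the upper bound. Conversely, an estimator that is private under replacement satisfies Definition 1 once empty users are filled with zeros. This gives the first lower bound.

Now let $\rho\to0$. Follow Appendix B with $N_e=N_e(\rho/4)$ and $k^2=2d/\rho$. Privacy was used only in (10) and in Step 4.

We need $u_i$ to be symmetric given $r_i$, which already holds for fixed $d$. If $d\to\infty$, generate coordinate $l$ of each sample as follows. With probability $\sqrt d|\mu_l|$ it takes the sign of $\mu_l$, and otherwise it takes a fair sign. Let $\sqrt{m_i}\,u_i$ be the part of $\sum_jX_{ij}$ that comes from fair signs. Then (9) holds. In both cases, $\delta_i$ is centered with covariance at most $\varepsilon^2m_iI/d$, for some $\varepsilon\to0$.

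Given $r_i$, consider three joint laws of $(u_i,F_i)$. Let $P_+$ be the true one. Under $P_-$, draw the user's data from its conditional law given $-u_i$. Under $P_0$, draw it independently. By convexity, their pairwise $\chi^2$ divergences are at most $\chi^2:=e^{2\rho}-1$.

Put $U=\langle F_i,u_i\rangle$. Symmetry gives $\mathbb E_-U=-\mathbb E_+U$ and $\mathbb E_-U^2=\mathbb E_+U^2$. By Cauchy–Schwarz,
$$2\mathbb E_+U\le\chi(\mathbb E_+U^2)^{1/2}.$$
Under $P_0$, the variable $dU^2-\|F_i\|^2$ has nonpositive mean and second moment $O(N_e^2)$, by (9). Hence $d\,\mathbb E_+U^2\le\mathbb E_+\|F_i\|^2+O(\chi N_e)$. Since $\chi^2/d=(4+o(1))/k^2$, we obtain
$$2\mathbb E_+U\le(1+o(1))\frac B{k^2}+\frac{\mathbb E_+\|F_i\|^2+o(N_e)}B.$$
This replaces (10), at a total cost of $o(N_e)$ in (11).

In Step 4, comparison with independently drawn data gives $|\mathbb E\langle e,\delta_i\rangle|\le2L\chi\varepsilon\sqrt{m_i/(dN_e)}$. By (12), the total coupling error is again $O(\varepsilon)$. ∎

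## G Proof of Theorem 7

**Lower bound.** Take $f(\theta,x)=\frac\lambda2\|\theta-x\|^2$. Use the distributions of Appendix B, scaled by $(1-\eta)R/\lambda$. Their means tend to zero, so they eventually belong to the class. The excess risk is $\frac\lambda2\|\hat\theta-\mu\|^2$. Apply Theorem 4 and let $\eta\to0$.

**Upper bound.** The map $\theta\mapsto\theta-\nabla F(\theta)/\Lambda$ is Lipschitz with constant $v=1-\lambda/\Lambda$. Fix $v_1\in(v,1)$. We use three stages, on disjoint groups given by Lemma 3(d).

First run $T=O(\ln N)$ steps of projected gradient descent on the ball of radius $D$, with $T$ chosen so that $v^T\le1/N$. For $0\le t<T$, step $t$ estimates the gradient by Lemma 1, on a group with fraction
$$q_t=\frac\eta2\Big(\frac1T+(1-v_1)v_1^{T-1-t}\Big).$$
The gradients are bounded by $R+2\Lambda D$, and the assumption with $\ln^6N$ makes Lemma 1 applicable. The error of step $t$ is $O(q_t^{-1}N_e^{-1/2})$ in $L^4$, and it is later multiplied by $v^{T-1-t}$. The final iterate $\theta_0$ therefore satisfies $\|\theta_0-\theta^*\|_{L^4}=O(N_e^{-1/2})$.

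Next apply Theorem 5, on a fraction $1-2\eta$, to the gradients at $\theta_0$ clipped to norm $(1+\eta)R$. Clipping is inactive unless $\|\theta_0-\theta^*\|>\eta R/\Lambda$, which has probability $O(N_e^{-2})$. The estimate $\hat g$ thus eventually satisfies
$$\|\hat g-\nabla F(\theta_0)\|_{L^2}\le(1+c\eta)RN_e^{-1/2}.$$

Finally, define $\bar\theta$ by $\nabla F(\bar\theta)=\nabla F(\theta_0)-\hat g$. Then $\|\bar\theta-\theta_0\|\le\|\hat g\|/\lambda$, which is $O(N_e^{-1/2})$ in $L^2$. For a fixed $J$, run $J$ variance-reduced steps, as in [25]:
$$\theta_{j+1}=\theta_j-(\hat g+\hat g_j)/\Lambda.$$
Here $\hat g_j$ estimates $\nabla F(\theta_j)-\nabla F(\theta_0)$ by Lemma 1, on a fraction $\eta/J$. The sample differences have norm at most $\Lambda\|\theta_j-\theta_0\|$, so the conditional $L^2$ error of $\hat g_j$ is $o(\|\theta_j-\theta_0\|)$. Hence
$$\|\theta_J-\bar\theta\|_{L^2}\le(v^J+o(1))\|\theta_0-\bar\theta\|_{L^2}.$$
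For $J$ large enough, $\|\nabla F(\theta_J)\|_{L^2}\le(1+c\eta)RN_e^{-1/2}$, with a larger absolute constant $c$. Now use $F(\theta)-F(\theta^*)\le\|\nabla F(\theta)\|^2/(2\lambda)$ and let $\eta\to0$. ∎

## H Common Lemmas

**Lemma 3.** *The following statements hold. Parts (a) and (b) also hold for the barred quantities.*

*(a) $\sum_i\mathbb E(r_i-C_0)_+=k^2C_0$ and $N_e=W(C_0)=V(C_0)+k^2C_0^2$. Also $N_e\le N$ and $N_e\le m_{\max}\min\{n,n^2/k^2\}$.*

*(b) If $C=\max\{C_0,\gamma N_e^{1/2}/k\}$, then $(V(C)+k^2C^2)/W(C)^2\le(1+\gamma^2)/N_e$.*

*(c) $\kappa_d^2\bar N_e\le N_e\le\bar N_e$, where $\kappa_d=\mathbb E(\|Z\|\wedge1)^2$ is bounded away from zero and tends to $1$ as $d\to\infty$.*

*(d) Given fractions $q_t$ with sum at most $1$, there are disjoint groups of users whose effective sizes are at least $q_t^2N_e-q_tm_{\max}$.*

*(e) If $d$ is fixed and Assumption 2 holds, then $C_0^2=o(N_e)$ and $\max\{m_{\min},C_0\}\to\infty$.*

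*Proof.* (a) We have $2\phi_C(r)=(r\wedge C)^2+2C(r-C)_+$ and $\partial_C\phi_C(r)=(r-C)_+$. So the objective in (1) is strictly concave, and its first-order condition gives the identities. The inequalities follow from $2\phi_C(r)\le\min\{r^2,2Cr\}$.

(b) For $C=C_0$, use (a). Otherwise, use $V(C)\le W(C)$, $W(C)\ge N_e$ and $k^2C^2=\gamma^2N_e$.

(c) The function $x\mapsto\phi_C(\sqrt x)$ is concave, so Jensen's inequality gives the upper bound. For $0\le a\le1$,
$$\phi_C(ar)\ge a^2\phi_C(r),\qquad\phi_{aC}(r)\ge a\phi_C(r).$$
The first inequality gives $\mathbb E\phi_C(r_i)\ge\kappa_d\phi_C(\sqrt{m_i})$. Now take $C=\kappa_d\bar C_0$ in (1) and use the second.

(d) The numbers $h_i=2\mathbb E\phi_{C_0}(r_i)$ are at most $m_{\max}$. Put user $i$ in group $t$ when $(h_1+\dots+h_i)/\sum_jh_j$ lies in $(\sum_{v<t}q_v,\sum_{v\le t}q_v]$. The sum of $h_i$ over group $t$ is then at least $q_t\sum_jh_j-m_{\max}$. Take $C=q_tC_0$ in (1) for that group, and use the second inequality in the proof of (c).

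(e) The first claim is clear when $C_0^2\le m_{\max}$. Otherwise $N_e\ge V(C_0)\ge\kappa_dN$. Since $C(r-C)_+\le r^4/C^2$, part (a) gives $k^2C_0^2\le3m_{\max}N/C_0^2$. Hence $C_0^4\lesssim m_{\max}N_e=o(N_e^2)$.

For the second claim, suppose that $C_0\le b$ along a subsequence. By (a), $n\,\mathbb E(\|Z\|-b)_+\le k^2b$. Thus $N_e\le(n+k^2)b^2=O(k^2)$, and $m_*\to\infty$ forces $m_{\min}\to\infty$. ∎

**Lemma 4.** (Bernstein's inequality for vectors, from [26, Theorem 3.4]) *Let $U_i$ be independent centered vectors in a Hilbert space, with $\|U_i\|\le b$ and $\sum_i\mathbb E\|U_i\|^2\le v$. Then, for all $x>0$,*
$$\mathrm P\Big(\Big\|\sum_iU_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
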